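# The Price of Layering in the Multi-layer Information Bottleneck Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case failure of successive refinability in the multi-layer information bottleneck (IB) problem is studied. The *price of layering* of a source is the smallest factor by which the single-layer rates must be multiplied so that a multi-layer code meets all relevance constraints, whatever the hidden variables are. For every source on $k$ letters and every number $L$ of layers, the price is shown to exceed $(1-1/k)\min\{L,k\}$ and to be at most $\min\{L,\,k+O(k/\ln k)\}$. Hence no source is successively refinable for all hidden variables, yet the loss stays bounded as the depth grows. For $L\ge k$, the price is exactly $\log_2 e$ for the uniform binary source, and $1/\ln\frac{k}{k-1}$ for uniform sources with $k\le4$. This formula fails for large $k$, where $2k$ layers force a price of $k+(1+o(1))k/\ln k$. The upper bounds follow from two new strong data processing inequalities.

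## I. Introduction

A representation that is compressed repeatedly must carry, at each stage, whatever the later stages will need. When the stages serve different tasks, this can take more rate than any one task requires. The IB method of Tishby *et al.* [1] gives a way to measure the difference.

Yang, Piantanida and Gündüz [2] introduced the multi-layer IB problem, in which each layer has its own hidden variable, and found its rate-relevance region. They proved that a uniform bit is successively refinable when the hidden variables come from binary symmetric channels. They found, unexpectedly, that this persists when one channel is an erasure channel. They also treated a Gaussian model, and gave a counterexample with two independent source components. These examples leave open how much can be lost for a given source when the hidden variables are unrestricted.

Successive refinement under a fixed distortion measure is classical [3]. Lastras and Berger [4] bound its rate loss by half a bit under squared error. For the IB with a single hidden variable, refinement is studied by Tian and Chen [5], Mahvari *et al.* [6], and Charvin *et al.* [7], who also examine approximate refinability. Stiles and Wornell [8] and Tang *et al.* [9] consider encoders shared among a given family of tasks. To our knowledge, the only general upper bound on the rate factor in the setting of [2] is $L$, obtained by concatenating descriptions. The counterexample of [2], extended to $L$ components, attains it with $2^L$ letters.

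In this work, we show that the worst-case factor is $(1+o(1))\min\{L,k\}$ as $k\to\infty$, uniformly over $L$ and over all sources on $k$ letters. We also find it exactly for the binary and Gaussian sources of [2].

The proofs require upper bounds on the strong data processing constant $\sup I(Y;V)/I(X;V)$. Makur and Zheng [10] compare this constant with the maximal correlation, whereas we compare it with $I(X;Y)$ and with the divergences of the channel rows. The closest earlier result concerns the double-sided IB of Dikshtein *et al.* [11]. Pichler [12] proved, with computer assistance, their conjecture that a Z-channel and an S-channel are the extremal pair of binary channels on a uniform bit. The uniform binary case of Theorem 3 below can be deduced from the low-rate limit of his theorem. Theorem 3 covers every finite source and needs no computer. We borrow the use of rare events from Anantharam *et al.* [13]. Counting atoms through the sign changes of a second derivative is also a standard technique, e.g., [14].

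Section II defines the price and states the main result. Section III develops the inequalities, Section IV evaluates the price for particular sources, and Section V concludes. The remaining proofs are in the Appendices.

## II. Problem Formulation

Logarithms are natural. The source $X$ takes values in $\{1,\dots,k\}$, $k\ge2$, with probabilities $p_1\ge\dots\ge p_k>0$. The hidden variables $Y_1,\dots,Y_L$ have arbitrary finite alphabets.

In the model of [2], $Z_0=X^n$, and layer $l$ maps $Z_{l-1}$ to a message $Z_l$ of rate $R_l$, where $R_1\ge\dots\ge R_L$. Asymptotically, $\frac1nI(Y_l^n;Z_l)$ must be at least $\mu_l$. By [2, Theorem 1], the achievable region $\mathcal R$ is the closure of the set of tuples satisfying
$$R_l\ge I(X;U_l,\dots,U_L),\qquad \mu_l\le I(Y_l;U_l,\dots,U_L),\qquad l=1,\dots,L, \tag{1}$$
for some $p(u_1,\dots,u_L|x)$. The single-layer rate $R_{X\to Y}(\mu)$ is the minimum of $I(X;V)$ over Markov chains $V-X-Y$ with $I(Y;V)\ge\mu$.

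**Definition 1.** The *price of layering* $\rho_L(X)$ is the infimum of the numbers $c$ with the following property. For all hidden variables and all constraints $0\le\mu_l\le I(X;Y_l)$ whose rates $r_l=R_{X\to Y_l}(\mu_l)$ satisfy $r_1\ge\dots\ge r_L$,
$$(cr_1,\dots,cr_L,\mu_1,\dots,\mu_L)\in\mathcal R .$$

The ordering of the $r_l$ is the hypothesis of Lemmas 1–3 of [2], and successive refinability corresponds to $c=1$. Appending a layer with $\mu=0$ shows that $\rho_L$ is nondecreasing in $L$.

**Theorem 1.** *There are constants $B_k=k+(2+o(1))k/\ln k$ such that, for every source on $k$ letters and with $m=\min\{L,k\}$,*
$$m\Big(1-\frac1k\Big)<\sum_{x=k-m+1}^{k}\frac{p_x}{-\ln(1-p_x)}\;\le\;\rho_L(X)\;\le\;\min\{L,B_k\}. \tag{2}$$
*The lower bound uses only binary hidden variables. The factor $B_k$ is achieved by erasure test channels that depend only on the law of $X$ and on $r_1,\dots,r_L$. For fixed $k$ and $L\ge k$, $\rho_L(X)\to k-1$ as $p_1\to1$.*

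*Proof.* See Appendices A and B. ∎

Thus, for $L\ge k$, the infimum of the price over sources on $k$ letters is exactly $k-1$. Section IV-D shows that the order $k/\ln k$ in the upper bound cannot be reduced.

## III. Data Processing Bounds for Multi-Layer IB

Let $\phi(t)=t\ln t-t+1$. A *density* is a function $f\ge0$ with $\mathbb Ef(X)=1$. Write $\operatorname{Ent}f=\mathbb E\phi(f(X))$ and $\langle f,g\rangle=\mathbb E[f(X)g(X)]$. For a chain $V-X-Y$, the functions $f_y(x)=p(y|x)/p(y)$ and $g_v(x)=p(v|x)/p(v)$ are densities, and
$$I(X;V)=\sum_vp(v)\operatorname{Ent}g_v,\qquad I(Y;V)=\sum_{y,v}p(y)p(v)\,\phi(\langle f_y,g_v\rangle). \tag{3}$$

For $u\ge-1$ and $M>0$, define
$$h(u)=\frac{\phi(1+u)}{u^2}=\int_0^1\frac{1-s}{1+su}\,ds,\qquad \ell(M)=Mh(M)=\Big(1+\frac1M\Big)\ln(1+M)-1 .$$
The function $h$ is decreasing, with $h(-1)=1$. The function $\ell$ is increasing because $\phi$ is convex, and $\ell(M)>\ln M-1$.

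Finally, let $\Gamma(y)=y\coth y$, and let $S(y_0,y_1)$ be the slope of its chord between $y_0$ and $y_1$. The function $\Gamma$ is even, and it is convex since $\Gamma''=2(\Gamma-1)/\sinh^2y$. For $z=e^{2y}$, substitution gives
$$\frac{\phi(z)}{z-1}=y+\Gamma(y)-1,\qquad \frac{(z-1)\ln z}{\phi(z)}=\frac2{1+S(0,y)}. \tag{4}$$

**Lemma 1.**

*(a) $h(u)h(v)\ge h(M)h(uv/M)$ for $0<u,v\le M$.*

*(b) $\sqrt{\phi(1+w)}$ is increasing and subadditive for $w\ge0$.*

*(c) $\sqrt{\phi(1-w)}$ is increasing and convex on $[0,1]$.*

*Proof.* By (4) and the convexity of $\Gamma$, the derivative of $\ln\phi(1+u)$ with respect to $\ln u$ is decreasing. So $\ln h$ is concave in $\ln u$. The numbers $\ln u$ and $\ln v$ lie between $\ln(uv/M)$ and $\ln M$, and the two pairs have the same sum. This gives (a). Part (b) holds because $\sqrt{\phi(1+w)}/w=\sqrt{h(w)}$ decreases. For (c), the series $\phi(1-w)=\sum_{n\ge2}w^n/(n(n-1))$ expresses the square root as a weighted Euclidean norm of the nonnegative increasing convex functions $w^{n/2}$. ∎

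A point mass at $x$ shows that the strong data processing constant is at least $D(P_{Y|X=x}\|P_Y)/\ln(1/p_x)$. The next theorem bounds the constant by essentially the sum of these ratios, much as the trace of a positive matrix bounds its largest eigenvalue.

**Theorem 2.** *For every Markov chain $V-X-Y$,*
$$I(Y;V)\le I(X;V)\sum_x\frac{D(P_{Y|X=x}\|P_Y)}{\ell(1/p_x)}.$$

*Proof.* Let $f,g$ be densities and $t=\langle f,g\rangle$. We claim that
$$\sqrt{\phi(t)}\le\sum_xp_x\sqrt{\frac{\phi(f(x))\,\phi(g(x))}{h(1/p_x)}}. \tag{5}$$
Given (5), Cauchy–Schwarz yields $\phi(t)\le\operatorname{Ent}g\cdot\sum_x\phi(f(x))/\ell(1/p_x)$. The theorem then follows from (3), since $\sum_yp(y)\phi(f_y(x))=D(P_{Y|X=x}\|P_Y)$.

To prove (5), put $a_x=f(x)-1$ and $b_x=g(x)-1$. Then $t-1=\sum_xp_xa_xb_x$ and $|a_x|,|b_x|\le1/p_x$.

Suppose that $t\ge1$. By Lemma 1(b),
$$\sqrt{\phi(t)}\le\sum_{x:\,a_xb_x>0}p_xa_xb_x\sqrt{h(p_xa_xb_x)}.$$
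For these letters, Lemma 1(a) gives $h(1/p_x)h(p_xa_xb_x)\le h(|a_x|)h(|b_x|)\le h(a_x)h(b_x)$. This proves (5).

Suppose that $t<1$, and restrict all sums to the letters with $a_xb_x<0$. Put
$$m_x=p_x\max\{a_x,b_x\},\qquad w_x=-\min\{a_x,b_x\}\in(0,1],\qquad N=\max\Big\{1,\sum m_x\Big\}.$$
We have $1-t\le\sum m_xw_x/N$. If $N=1$, this follows from the formula for $t-1$. If $N>1$, it follows from
$$t\ge\sum p_xf(x)g(x)\ge\sum\frac{m_x}{N}(1-w_x)=1-\sum\frac{m_xw_x}N.$$
The weights $m_x/N$ sum to at most one, and $\phi(1)=0$. Lemma 1(c) and Jensen's inequality therefore give $\sqrt{\phi(t)}\le\sum m_x\sqrt{\phi(1-w_x)}$. Finally, $u=\max\{a_x,b_x\}$ satisfies $u^2\le\phi(1+u)/h(1/p_x)$, which proves (5). ∎

Exact prices require an inequality with the best constant.

**Theorem 3.** *Let $p=\min_xp_x$, $q=1-p$, $c=q/p$, and $d(\alpha)=q\,h(c\alpha)+p\,h(-\alpha)$. The smallest $C$ such that*
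$$I(Y;V)\le C\,I(X;V)\,I(X;Y)\quad\text{for all }V-X-Y \tag{6}$$
*is*
$$C(p)=\max\Big\{\frac1{\ln p\,\ln q},\;C_+(p)\Big\},\qquad C_+(p)=\max_{0\le\alpha,\beta\le1}\frac{h(c\alpha\beta)}{d(\alpha)d(\beta)}.$$
*If $p\ge1/4$, then $C(p)=1/(\ln p\ln q)$.*

*Proof.* See Appendix C. ∎

Let $U_l$ equal $X$ with probability $\theta_l=\min\{1,C(p)r_l\}$ and be an erasure otherwise. Take the erasures nested, so that $U_L-\dots-U_1-X$. Then $I(X;U_l)=\theta_lH(X)$, and (6) gives $I(Y_l;U_l)=\theta_lI(X;Y_l)\ge\mu_l$. Hence
$$\rho_L(X)\le C(p)H(X)\quad\text{for every }L. \tag{7}$$

For lower bounds, define $J_f(U)=\sum_up(u)\phi(\langle f,g_u\rangle)$.

**Lemma 2.** *Let $f^{l},g^{l}$, $l=1,\dots,L$, be nonconstant densities with $s_l=\phi(\langle f^l,g^l\rangle)/\operatorname{Ent}g^l>0$. Suppose that every test channel $p(u|x)$ satisfies*
$$I(X;U)\ge\kappa\,\tau(U),\qquad\text{where }\ \tau(U)=\min_lJ_{f^l}(U)/s_l .$$
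*Then $\rho_L(X)\ge\kappa$.*

*Proof.* Consider a binary $Y$ with $\Pr(Y=1|X=x)=\epsilon f(x)$. Its densities are $f$ and $(1-\epsilon f)/(1-\epsilon)=1+O(\epsilon)$. Since $0\le\phi(t)\le(t-1)^2$, (3) gives
$$I(X;Y)=\epsilon\operatorname{Ent}f+O(\epsilon^2),\qquad I(Y;U)=\epsilon J_f(U)+O(\epsilon^2), \tag{8}$$
uniformly in $U$.

For small $r>0$, define binary variables, conditionally independent given $X$, by
$$\Pr(Y_l=1|x)=r^2f^l(x),\qquad \Pr(V_l=1|x)=r\,g^l(x)/\operatorname{Ent}g^l.$$
Set $\mu_l=r^3s_l$. The term $y=v=1$ in (3) shows that $I(Y_l;V_l)\ge\mu_l$. Hence $r_l\le I(X;V_l)=r+O(r^2)$. Relabel the layers so that the $r_l$ are nonincreasing.

If (1) holds, then $U=(U_1,\dots,U_L)$ has $I(Y_l;U)\ge\mu_l$ for every $l$. By (8), $\tau(U)\ge r-O(r^2)$, and so $R_1\ge\kappa r-O(r^2)$. The estimate is uniform and passes to the closure. Letting $r\to0$ completes the proof. ∎

## IV. Examples

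### A. Binary Source with Asymmetric Hidden Variables

**Lemma 3.** *Let $X\sim\mathrm{Bern}(p)$ with $1/4\le p\le1/2$, and let $q=1-p$. For every $L\ge2$,*
$$\rho_L(X)=\frac{H(X)}{\ln p\,\ln q}.$$
*In particular, the uniform bit has price $\log_2e=1.4426\ldots$*

*Proof.* The lower bound in (2) is $p/\ln(1/q)+q/\ln(1/p)=H(X)/(\ln p\ln q)$. By Theorem 3, this equals the upper bound (7). ∎

The hidden variables in the lower bound are the outputs of a Z-channel and an S-channel. So the binary results of [2] do not extend to asymmetric channels. Two layers can require any rate increase below $\log_2e-1\approx44\%$, and no number of layers requires more.

### B. Uniform Sources on Small Alphabets

**Lemma 4.** *If $X$ is uniform on $k\le4$ letters and $L\ge k$, then $\rho_L(X)=1/\ln\frac k{k-1}$.*

*Proof.* Both the lower bound in (2) and the upper bound (7) take this value. ∎

For these sources, forwarding a fraction of the raw samples has the best possible worst-case guarantee, even among codes designed with knowledge of all the hidden variables.

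### C. Gaussian Source with Arbitrary Hidden Variables

As in [2], we use the region (1) for a Gaussian source.

**Lemma 5.** *If $X$ is Gaussian, then $\rho_L(X)=L$.*

*Proof.* The concatenation argument in Appendix A gives $\rho_L\le L$. Let $X'$ quantize $X$ into $k\ge L$ equiprobable cells, and generate the hidden variables from $X'$. Every test channel then satisfies $U-X'-Y_l$ and $I(X';U)\le I(X;U)$. So $X$ and $X'$ have the same region and the same single-layer rates. By (2), $\rho_L(X)\ge L(1-1/k)$. Let $k\to\infty$. ∎

### D. Counterexample to the Formula for Large Alphabets

The formula of Lemma 4 equals $k-\frac12+O(1/k)$, which suggests that the price never exceeds the alphabet size. This is false.

**Lemma 6.** *If $X$ is uniform on $k$ letters and $L\ge2k$, then*
$$\rho_L(X)=k+(1+o(1))\frac{k}{\ln k}\qquad\text{as }k\to\infty.$$

*Proof.* Theorem 2 gives $C(1/k)\le k/\ell(k)$. By (7), $\rho_L\le k\ln k/(\ln k-1)$ for $k\ge3$, which is the upper bound.

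For the lower bound, fix $\alpha\in(0,1)$, and let $\mathbb 1_x$ be the indicator of letter $x$. We apply Lemma 2 with two pairs of densities for each letter. The first pair is $f=\frac k{k-1}(1-\mathbb 1_x)$ and $g=k\mathbb 1_x$, with ratio $s=1/\ln k$. The second is $f=g=1-\alpha+\alpha k\mathbb 1_x$, with ratio
$$s'=\frac{\phi(1+\alpha^2(k-1))}{\alpha\ln(\alpha k)+(1-\alpha)\ln(1-\alpha)+o(1)}=\alpha k\Big(1+\frac{\ln\alpha-\phi(1-\alpha)/\alpha+o(1)}{\ln k}\Big).$$
Fix $U$ and let $\tau=\tau(U)$. Split $I(X;U)=\frac1k\sum_{u,x}p(u)\phi(g_u(x))$ as $R_++R_-$, according to whether $g_u(x)>1$ or $g_u(x)<1$.

*First family.* For a density $g=1+b$, the inner product with the $x$th density $f$ of this family is $1-b_x/(k-1)$. We have $\sum_xb_x=0$, and at most $k-1$ of the $b_x$ are negative. Superadditivity of the convex function $w\mapsto\phi(1-w)$, followed by Jensen's inequality, gives
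$$\sum_{b_x>0}\phi\Big(1-\frac{b_x}{k-1}\Big)\le\phi\Big(1+\frac{\sum_{b_x<0}b_x}{k-1}\Big)\le\frac1{k-1}\sum_{b_x<0}\phi(g(x)).$$
For $b_x<0$, monotonicity of $h$ gives $\phi(1-b_x/(k-1))\le\phi(g(x))/(k-1)^2$. Adding these bounds and averaging over $u$, we obtain
$$\frac{k\tau}{\ln k}\le\frac{k^2}{(k-1)^2}\,R_- . \tag{9}$$

*Second family.* The inner product is now $1+\alpha b_x$. For $b_x<0$ we have $\phi(1+\alpha b_x)\le\alpha^2\phi(g(x))$. For $b_x>0$, Lemma 1(a) with $M=k$ gives $\phi(1+\alpha b_x)\le\gamma\,\phi(g(x))$, where
$$\gamma=\alpha^2\frac{h(\alpha k)}{h(k)}=\alpha\Big(1+\frac{\ln\alpha+o(1)}{\ln k}\Big),\qquad\gamma\ge\alpha^2.$$
Averaging over $x$ and $u$ yields $\tau s'\le\gamma R_++\alpha^2R_-$.

Combining this with (9) and $\phi(1-\alpha)\le\alpha^2$,
$$I(X;U)\ge\frac{\tau s'}\gamma+\Big(1-\frac{\alpha^2}\gamma\Big)R_-\ge\tau\Big(k+(1-2\alpha-o(1))\frac k{\ln k}\Big).$$
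The $o(1)$ term does not depend on $U$. Apply Lemma 2, and take $\alpha$ arbitrarily small. ∎

## V. Conclusion

The worst-case rate factor of the multi-layer IB problem was shown to be asymptotic to $\min\{L,k\}$ for every source on $k$ letters. It was computed exactly for several sources, and to second order for large uniform sources. The lower bounds are approached at low rates, while the upper bounds hold at all rates.

We have not determined the exact price of a general source, or the largest $k$ for which Lemma 4 holds. For the worst source on $k$ letters, the coefficient of $k/\ln k$ is only located between $1$ and $2$.

## Appendix A: Achievability of Theorem 1

**Concatenation.** Take optimal single-layer variables $U_l$, conditionally independent given $X$. Then $I(X;U_l,\dots,U_L)\le\sum_{i\ge l}r_i\le Lr_l$. Hence $\rho_L\le L$.

**Test channels.** Let $P_j=p_1+\dots+p_j$. Given $r\ge0$, let $j$ be the largest index with $r\le p_j\ell(P_j/p_j)$, or $j=0$ if there is none. Put
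$$\theta_x=\frac r{p_x\,\ell(P_j/p_x)}\quad(x\le j),\qquad\theta_x=1\quad(x>j).$$
Since $p_x\ell(P_j/p_x)=P_jh(P_j/p_x)$, we have $\theta_x\le\theta_j\le1$ for $x\le j$. Let $T$ be uniform on $[0,1]$ and independent of everything else. Define $U(r)=X$ if $T\le\theta_X$, and let $U(r)$ be an erasure otherwise.

As $r$ grows, $j$ and $P_j$ do not increase, so no $\theta_x$ decreases. The variables $U_l=U(r_l)$ therefore satisfy $U_L-\dots-U_1-X$. By (1), it suffices to bound the relevance and the rate of each $U=U(r)$.

**Relevance.** Let $V-X-Y$ with $I(X;V)\le r$. We show that $I(Y;U)\ge I(Y;V)$. This is clear if $j=0$, since then $U=X$.

Otherwise, let $Z=\max\{X,j\}$ and $E=\{X\le j\}$. The variable $Z$ is a function of $U$, and it determines $X$ outside $E$. Thus
$$I(Y;U)=I(Y;Z)+P_jI(Y;U|E),\qquad I(Y;V)\le I(Y;Z)+P_jI(Y;V|E).$$
Moreover, $P_jI(X;V|E)=I(X;V|Z)\le r$. Write $D_x=D(P_{Y|X=x}\|P_{Y|E})$. Theorem 2, applied conditionally on $E$, gives
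$$I(Y;V|E)\le\frac r{P_j}\sum_{x\le j}\frac{D_x}{\ell(P_j/p_x)}=\sum_{x\le j}\frac{p_x\theta_x}{P_j}D_x\le I(Y;U|E).$$
The last step holds because the sum is the contribution of the unerased outputs to $I(Y;U|E)$.

**Rate.** We have $I(X;U)=H(Z)+P_jI(X;U|E)$. The erasure output contributes to $I(X;U|E)$ the amount
$$\mathbb E[\phi(1-\theta_X)\,|\,E]-\phi\big(1-\mathbb E[\theta_X|E]\big)\le\mathbb E[\theta_X^2\,|\,E].$$
With $H_b$ the binary entropy function, it follows that
$$I(X;U)\le\sum_{x>j}P_xH_b\Big(\frac{p_x}{P_x}\Big)+\sum_{x\le j}p_x\theta_x\Big(\theta_x+\ln\frac{P_j}{p_x}\Big). \tag{10}$$

Let $\omega(M)=(1+\ln M)/\ell(M)$. We have $H_b(a)\le a(1+\ln(1/a))$, and $p_x<r/\ell(P_x/p_x)$ for $x>j$ by the choice of $j$. So the term of letter $x$ in (10) is at most $r\,\omega(M_x)$, where $M_x=P_{\max\{x,j\}}/p_x\ge x$.

The function $\omega$ is bounded on $[1,\infty)$, and $\omega(M)\le1+2/(\ln M-1)$ for $M\ge3$. We may therefore take
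$$B_k=2\sup_{M\ge1}\omega(M)+\sum_{x=3}^k\Big(1+\frac2{\ln x-1}\Big)=k+(2+o(1))\frac k{\ln k}.$$

Finally, fix $k$ and let $p_1\to1$. For $x\ge2$ we have $M_x\ge p_1/p_x\to\infty$, so each such letter contributes at most $(1+o(1))r$. Letter $1$ contributes zero if $j=0$, and otherwise at most $r(\theta_1-\ln p_1)/\ell(1)$. This is $o(r)$, because $r\le H(X)\to0$ and $\theta_1\le r/(p_1\ell(1))$. Hence $\limsup\rho_L\le k-1$, which matches the lower bound in (2) for $L\ge k$. ∎

## Appendix B: Converse of Theorem 1

Let $A=\{k-m+1,\dots,k\}$. For $x\in A$, take $f^x=\mathbb 1_x/p_x$ and $g^x=(1-\mathbb 1_x)/(1-p_x)$. Their inner product is zero and $\phi(0)=1$, so $s_x=-1/\ln(1-p_x)$.

Since $\langle f^x,g_u\rangle=g_u(x)$, every $U$ satisfies
$$I(X;U)=\sum_xp_x\sum_up(u)\phi(g_u(x))\ge\sum_{x\in A}p_xJ_{f^x}(U)\ge\tau(U)\sum_{x\in A}p_xs_x .$$
Lemma 2 gives $\rho_L\ge\rho_m\ge\sum_{x\in A}p_xs_x$. The strict inequality in (2) follows from $-\ln(1-p)<p/(1-p)$ and $\sum_{x\in A}p_x\le m/k$. ∎

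## Appendix C: Proof of Theorem 3

Inequality (6) is equivalent to
$$\phi(\langle f,g\rangle)\le C\operatorname{Ent}f\operatorname{Ent}g\quad\text{for all densities }f,g. \tag{11}$$
Indeed, (11) implies (6) by (3). For the converse, take $\Pr(Y=1|x)=\epsilon f(x)$ and $\Pr(V=1|x)=\epsilon g(x)$. Then $I(Y;V)\ge\epsilon^2\phi(\langle f,g\rangle)$, and (8) gives (11) as $\epsilon\to0$.

**Step 1: Derivatives on two points.** Consider two points with masses $(a,1-a)$, and in Steps 1–3 let $c=(1-a)/a$. After ordering the points, a nonconstant density is $f=(1+c\alpha,1-\alpha)$ with $0<\alpha\le1$. A second nonconstant density, with $t=\langle f,g\rangle$ and $0<\beta\le1$, is of one of two kinds:

- *aligned:* $g=(1+c\beta,1-\beta)$ and $t=1+c\alpha\beta$;
- *opposed:* $g=(1-\beta,1+\beta/c)$ and $t=1-\alpha\beta$.

Let $F(\alpha,\beta)=\phi(t)/(\operatorname{Ent}f\operatorname{Ent}g)$, and let $\Pi_f$ be the product of the two values of $f$. We claim that, for $\alpha<1$,
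$$t>1,\ \Pi_f\le t\ \Longrightarrow\ \partial_\alpha F<0;\qquad\quad t<1,\ \Pi_f\ge t\ \Longrightarrow\ \partial_\alpha F>0. \tag{12}$$
The same then holds for $g$ and $\beta$, by symmetry.

Write the values of $f$ as $e^{2y_0}<1<e^{2y_1}$, and write $t=e^{2y}$. By (4),
$$\operatorname{Ent}f=(1-a)\alpha(y_1-y_0)\big(1+S(y_0,y_1)\big).$$
Also $\alpha\,\partial_\alpha\operatorname{Ent}f=\mathbb E[(f-1)\ln f]=2(1-a)\alpha(y_1-y_0)$. Hence
$$\alpha\,\partial_\alpha\ln F=\frac2{1+S(0,y)}-\frac2{1+S(y_0,y_1)},$$
which has the sign of $S(y_0,y_1)-S(0,y)$.

Suppose that $y>0$ and $\bar y:=y_0+y_1\le y$. If $\bar y\le0$, then $S(y_0,y_1)\le0<S(0,y)$. If $\bar y>0$, then $y_1>\bar y$, and the expansion $\Gamma(y)=1+\sum_{n\ge1}2y^2/(y^2+n^2\pi^2)$ gives
$$S(y_0,y_1)=\sum_{n\ge1}\frac{2\bar y\,n^2\pi^2}{(y_0^2+n^2\pi^2)(y_1^2+n^2\pi^2)}<\sum_{n\ge1}\frac{2\bar y}{\bar y^2+n^2\pi^2}=S(0,\bar y)\le S(0,y).$$
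This proves the first implication in (12). The second follows by reflection, since $\Gamma$ is even.

**Step 2: Opposed densities.** Expanding the products gives the identity
$$\beta\,\Pi_f+c\alpha\,\Pi_g=(\beta+c\alpha)\,t .$$
If $(\alpha,\beta)\ne(1,1)$, then $t>0$, and one of $\Pi_f,\Pi_g$ is at least $t$. The corresponding parameter is less than one, and by (12) increasing it increases $F$. The maximum of $F$ on any rectangle $[\alpha,1]\times[\beta,1]$ is therefore at $(1,1)$. Thus
$$\sup F=\frac1{\ln a\,\ln(1-a)}.$$

The derivative of $\ln a\ln(1-a)$ has the sign of $(1-a)\ln(1-a)-a\ln a$. This function is concave on $[0,\frac12]$ and vanishes at both ends, so it is nonnegative there. By symmetry, $\sup F\le1/(\ln p\ln q)$ whenever $p\le a\le q$.

**Step 3: Aligned densities.** With $u=c\alpha$ and $v=c\beta$,
$$F=\frac{h(uv/c)}{\big[(1-a)h(u)+a\,h(-u/c)\big]\big[(1-a)h(v)+a\,h(-v/c)\big]},\qquad 0<u,v\le c.$$
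Fix $u,v$ and decrease $a$, so that $c$ increases. The numerator increases. Each bracket decreases, because $h(-u/c)$ decreases and weight moves to the smaller term $h(u)$. The domain also grows. So $\sup F\le C_+(p)$ for $a\ge p$, with equality at $a=p$.

Steps 2 and 3 prove (11) with $C=C(p)$ on every two-point space whose masses are at least $p$. Densities that depend only on $\mathbb 1_k$ show that no smaller constant works for $X$.

**Step 4: Reduction to two points.** Let $C=C(p)$, fix a real $\lambda\ne0$, and put $G(z)=\int_0^\lambda e^{sCz}ds$. Note that $G'>0$ for either sign of $\lambda$.

Consider the laws of nonnegative random variables $W$ with mean one and at most $k$ atoms, whose smallest and largest atoms each have mass at least $p$. These laws are supported in $[0,1/p]$ and form a compact set. The set contains the law of $f(X)$ for every density $f$. We claim that, on this set,
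$$\Lambda(W):=\ln\mathbb Ee^{\lambda W}-G(\mathbb E\phi(W))\le0. \tag{13}$$

Equality holds for constant $W$. For two-valued $W$, put $g=e^{\lambda W}/\mathbb Ee^{\lambda W}$, $t=\mathbb E[Wg]$ and $\sigma=C\,\mathbb E\phi(W)$. The two-point inequality and the formula $\phi(t)=\sup_s(st-e^s+1)$ give
$$\ln\mathbb Ee^{\lambda W}=\lambda t-\operatorname{Ent}g\le\lambda t-\frac{\phi(t)}\sigma\le\frac{e^{\lambda\sigma}-1}\sigma=G(\mathbb E\phi(W)).$$

It remains to show that a maximizer of $\Lambda$ has at most two atoms. Suppose that it has atoms $w_1<w_2<w_3$, where $w_1$ is the smallest and $w_3$ the largest. The first variation of $\Lambda$ is integration against
$$\Psi(w)=\frac{e^{\lambda w}}{\mathbb Ee^{\lambda W}}-G'(\mathbb E\phi(W))\,\phi(w).$$
Small mean-preserving moves of the atoms are admissible. Since $\Psi'(0+)=+\infty$, optimality forces $w_1>0$. It then forces $\Psi'$ to take a common value $\nu$ at $w_1,w_2,w_3$.

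By Rolle's theorem, $\Psi''$ vanishes in both $(w_1,w_2)$ and $(w_2,w_3)$. Now $w\Psi''(w)$ is a positive multiple of $we^{\lambda w}$ minus a constant. The function $we^{\lambda w}$ is either increasing, or increasing and then decreasing. So $\Psi''$ has exactly two zeros, with sign pattern $-,+,-$.

It follows that $\Psi'<\nu$ on $(w_1,w_2)$ and $\Psi'>\nu$ on $(w_2,w_3)$. Thus $\Psi(w)-\nu w$ is strictly smaller at $w_2$ than at $w_1$ and at $w_3$. Moving a little mass from $w_2$ to $w_1$ and $w_3$, with the mean preserved, is admissible and increases $\Lambda$. This contradiction proves (13).

Now let $f$ be a nonconstant density, $g$ any density, and $\sigma=C\operatorname{Ent}f$. The Gibbs variational inequality and (13) give
$$\lambda\langle f,g\rangle\le\operatorname{Ent}g+\ln\mathbb Ee^{\lambda f(X)}\le\operatorname{Ent}g+\frac{e^{\lambda\sigma}-1}\sigma .$$
Multiplying by $\sigma$ and optimizing over $\lambda$ gives (11). For constant $f$, (11) is trivial.

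**Step 5: The case $p\ge1/4$.** We bound $C_+(p)$, taking $a=p$ and $c=q/p$. For aligned densities, $\Pi_f-t=c\alpha(1-1/c-\alpha-\beta)$, and similarly for $g$. By (12) and continuity, the maximum defining $C_+(p)$ is attained in the triangle $\alpha+\beta\le1-1/c$.

Put $\xi=\sqrt c\,\alpha$, $\eta=\sqrt c\,\beta$, $w=\xi\eta$, $\zeta=(c-1)/\sqrt c$, and $n=pq\in[\frac3{16},\frac14]$. Then $\zeta^2=1/n-4\le4/3$. In the triangle $\xi+\eta\le\zeta$, so $w\le1/3$.

The integral formula for $h$, and Jensen's inequality for the probability density $2(1-s)$, give
$$2d(\alpha)=\int_0^1\frac{2(1-s)\,ds}{1+\zeta\xi s-\xi^2s^2}\ge\frac1{Q(\xi)},\qquad Q(\xi)=1+\frac{\zeta\xi}3-\frac{\xi^2}6 .$$
Direct expansion shows that
$$Q(\xi)Q(\eta)=\Big(1+\frac{\zeta^2}6\Big)\Big(1+\frac w6\Big)^2-\frac16\Big(\xi+\eta-\zeta+\frac{\zeta w}6\Big)^2 .$$
Also $2h(w)\le1-w/3+w^2/6$, by the integral formula. Hence, for $w\le1/3$,
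$$2h(w)\Big(1+\frac w6\Big)^2\le1+\frac{w^2}{12}+\frac{5w^3}{108}+\frac{w^4}{216}<1.012 .$$
Together these give $C_+(p)\le1.012\,(2+\zeta^2/3)=1.012\,(1+2n)/(3n)$.

The Leach–Sholander inequality [15] states that the cube of the logarithmic mean of two positive numbers is at least their arithmetic mean times the square of their geometric mean. For the numbers $1$ and $p$, it reads $(q/\ln(1/p))^3\ge p(1+p)/2$. Multiplying by the same inequality with $p$ and $q$ exchanged gives $(\ln p\ln q)^3\le4n^2/(2+n)$. Therefore
$$\big(C_+(p)\ln p\ln q\big)^3\le1.012^3\cdot\frac{4(1+2n)^3}{27\,n(2+n)} .$$
The last fraction has logarithmic derivative $\frac6{1+2n}-\frac1n-\frac1{2+n}$, which is negative for $n\le1/4$. Its largest value is thus $2662/2835$, at $n=3/16$. Since $1.012^3\cdot2662/2835<0.98$, we conclude that $C_+(p)<1/(\ln p\ln q)$. ∎
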